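# A Sharp Worst-Case Trade-off Between Path Convergence and Speed Regulation in Acceleration-Limited Forward Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract—** The singularity-free guiding vector field with prescribed physical speed (PPS) of Xiao et al. makes the path error and the speed error decay at any chosen rate $k$ without peaking. However, its integral curves need not respect an acceleration limit $\bar a$. We determine how much of this guarantee survives the limit. Let $v_+$ bound the PPS and put $\lambda=kv_+/\bar a$. We consider motions whose path parameter never decreases and whose path error decays at rate $k$, with bounded overshoot, from initial values of order $\bar a/k^2$. For large $\lambda$, in the worst case over feasible paths and speed profiles, the least peaking constant of the speed error is $\lambda e^{\lambda^2/16}$ up to constant factors. If the PPS leaves a small fixed fraction $\delta$ of the acceleration unused, the logarithm of this constant still grows like $\frac{\lambda}{2}\sqrt{\ln(1/\delta)}$, to leading order. The lower bounds allow full preview of the path and any initial velocity. A locally Lipschitz, globally convergent, singularity-free vector field attains them. Finally, for a robot that starts from rest and stays on the path, we find the exact worst-case time needed to reach a given fraction of the PPS.

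## I. Introduction

In path following, a robot must approach a geometric curve and travel along it, with no schedule attached to the curve. This freedom can remove performance limitations. For example, Aguiar, Hespanha, and Kokotović [1] showed that the limitation caused by unstable zero dynamics in trajectory tracking disappears in path following, even when a speed is assigned along the path.

A *guiding vector field (GVF)* solves the problem through its integral curves [2]. Adding the path parameter as a virtual coordinate gives a singularity-free GVF (SF-GVF), which converges globally [3]. Recently, Xiao et al. [4] constructed an SF-GVF that also regulates the speed to a *prescribed physical speed (PPS)*. Its path error and speed error both decay at a freely chosen exponential rate. For robots with bounded acceleration, they proved convergence under a sign condition on the saturation periods, and designed a PPS that avoids saturation under exact tracking on the path.

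However, these results do not say which rates can be realized when the PPS uses nearly all of the available acceleration, as time-optimal profiles do [5]. Known remedies are to slow the reference online [6], to reserve part of the input for feedback [7], and to restrict the motion to robustly controllable states. The last approach, due to Pham and Pham [8], gives local exponential stability under a robust feasibility condition. There are also vector fields whose integral curves have bounded curvature [9]. To our knowledge, none of these works bounds from below the transient that a given convergence rate forces.

For unconstrained controllable linear systems, a rate $k$ can be obtained with peaking that is polynomial in $k$ [10]. We show that the price here is much higher. To correct a position error quickly in a turn, the robot must slow down. If the turn then opens gradually, the lost speed can be regained only slowly.

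**Contributions:** We study motions with bounded acceleration and a nondecreasing path parameter, starting within a distance of order $\bar a/k^2$ from the path. Let $\lambda=kv_+/\bar a$.

1. For large $\lambda$, we construct a planar path with a feasible PPS on which path convergence at rate $k$, with bounded overshoot, forces a speed-error peaking constant of order at least $\lambda e^{\lambda^2/16}$. The construction extends to every sufficiently small acceleration reserve (Theorem 1).
2. We design an SF-GVF whose integral curves all obey the acceleration limit and which attains the bound. The match is up to constant factors for zero reserve, and to leading order in the exponent for small reserves (Theorem 2 and Corollary 1).
3. For start-up from rest along the path, we find the worst-case optimal time in closed form, for every reserve (Theorem 3).

## II. Preliminaries

Let the desired path be parameterized by $f:\mathbb R\to\mathbb R^n$, where $n\ge2$, and let $v_d(w)$ be the PPS at the path parameter $w$. The state is $\xi=(x,w)\in\mathbb R^{n+1}$, and the path error is $\phi=x-f(w)$. Define

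$$\nu(w)=\frac{v_d(w)}{\|f'(w)\|},\qquad u(w)=\nu(w)f'(w),\qquad b(w)=\nu(w)u'(w).\tag{1}$$

Thus $u$ and $b$ are the velocity and acceleration of a robot that travels on the path at the PPS. With the gain matrix $kI_n$, the SF-GVF of [4] is

$$\dot x=u(w)-k\phi,\qquad \dot w=\nu(w)+k\,\frac{f'(w)^\top\phi}{\|f'(w)\|^2}.\tag{2}$$

The proof of [4, Theorem 1] shows that its integral curves satisfy

$$\|\phi(t)\|\le C\,e^{-kt}\|\phi(0)\|,\tag{3}$$

$$\big|\|\dot x(t)\|-v_d(w(t))\big|\le A\,k\,e^{-kt}\|\phi(0)\|\tag{4}$$

for all $t\ge0$, with $C=A=1$, whatever the gain, the path, and the PPS. We call $C$ the *overshoot constant* and $A$ the *peaking constant*. This leads to the following question.

**Question:** If the motion must also satisfy $\|\ddot x\|\le\bar a$, how small can the peaking constant be?

## III. Lower Bound on the Peaking of the Speed Error

In this section, we formulate the problem and prove a lower bound that does not depend on the structure of the controller. We use the regularity conditions of [4], with a positive PPS.

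**Definition 1 (Task and reserve).** A *task* is a pair $(f,v_d)$ with $f\in C^2$ and $v_d\in C^1$ such that $f'$, $f''$, and $v_d'$ are bounded, $\|f'\|$ is bounded away from zero, and $0<v_d\le v_+$. It has *reserve* $\delta\in[0,1)$ if $\|b(w)\|\le\beta\bar a$ for all $w$, where $\beta=1-\delta$.

Reserve zero means only that the PPS is feasible on the path.

**Definition 2 (Admissible motion).** A motion $(x(t),w(t))$, $t\ge0$, is *admissible* if $\dot x$ is Lipschitz with $\|\ddot x\|\le\bar a$ almost everywhere, and $w$ is continuous and nondecreasing.

**Problem 1 (Least peaking constant).** Given $k>0$, $C\ge1$, $\varepsilon\in(0,1]$, and $\delta$, find the infimum $A^*$ of the constants $A$ with the following property. For every task with reserve $\delta$ and every $\xi(0)$ with $\|\phi(0)\|\le\varepsilon\bar a/k^2$, some admissible motion from $\xi(0)$ satisfies (3) and (4).

*Remark 1.* The motion, including its initial velocity, may be chosen with knowledge of the whole task. Monotonicity of $w$ is the usual forward-motion requirement [11]. The radius $\bar a/k^2$ is the natural one, since (10) below, applied to a straight line, shows that (3) is impossible from a normal offset larger than $2\ln^2(6C)\,\bar a/k^2$. ◁

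In the proofs of Sections III and IV, we measure time in units of $1/k$ and length in units of $\bar a/k^2$. Then $k=\bar a=1$, and $v_+$ becomes $\lambda$. Define

$$\lambda=\frac{kv_+}{\bar a},\qquad q=\max\Big\{4,\frac{\lambda}{\sqrt{\ln(1/\delta)}}\Big\},\qquad \Psi=\frac{\lambda^2}{2q}-\frac{\lambda^2}{q^2},\tag{5}$$

with $q=4$ when $\delta=0$. Note that $\delta\le e^{-\lambda^2/q^2}$, with equality if $q>4$.

The meaning of (5) is as follows. Consider a spiral on which $v_d^2$ grows at the rate $2q$ while the acceleration is saturated. A relative speed deficit then decays no faster than about $e^{-2t/q}$, and the spiral can last for a time $\lambda^2/(2q)$. Comparing the deficit with $e^{-t}$ gives the factor $e^\Psi$, which is largest for $q=4$. A reserve quickly removes deficits below $\delta$, which explains the second entry in the definition of $q$. We now show that leaving the path, within the tolerance (3), does not avoid this effect.

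**Theorem 1 (Lower bound).** *For every $C\ge1$ and $\varepsilon\in(0,1]$, there is a constant $c>1$ such that the following holds whenever $\lambda\ge c$ and $0\le\delta\le1/c$. There are a smooth planar task with reserve $\delta$ and an initial point with $\|\phi(0)\|=\varepsilon\bar a/k^2$ such that every admissible motion from this point satisfying (3) and (4) has*

$$A\ge\lambda\,e^{\Psi-cq}.$$

*Proof:* Put $h=\ln(6C)$ and $\gamma=\varepsilon/(2h^2)<1$. We will choose first $t_0\ge2h$ and then a large $\mu$, both depending only on $C$ and $\varepsilon$. The constants in $O(\cdot)$ depend only on $C$. The symbol $o(1)$ refers to $\mu\to\infty$ with $C,\varepsilon,t_0$ fixed, uniformly in $\lambda$, $\delta$, and the motion. Since $\lambda/q=\min\{\lambda/4,\sqrt{\ln(1/\delta)}\}$, a sufficiently large $c$ ensures $\lambda\ge2\mu q$.

*1) The task:* Let $m=\mu q$ and $H=(\lambda^2-m^2)/(2q)-2$. Then

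$$H\ge\frac{\lambda^2}{4q}\ge\mu^2q,\qquad \delta\le e^{-\mu^2}e^{-2H/q}.\tag{6}$$

Choose a smooth $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,H+1]$ and vanishes outside $[-3,H+2]$. Define

$$V(w)=\Big(m^2+2q\int_0^w\eta\Big)^{1/2},\quad b_T=V'=\frac{q\eta}{V},\quad b_N=\sqrt{\beta^2-b_T^2},\quad \kappa=\frac{b_N}{V^2}.$$

We have $m/2\le V\le\lambda$, $0\le b_T\le2/\mu$, $b_N=1-o(1)$, and $\kappa=o(1)$.

Let $f$ be a planar curve with $\|f'\|=V$ and signed curvature $\kappa$, and let $T,N$ be its unit tangent and normal. Set $v_d=V$. Then $\nu=1$, $u=VT$, and $b=f''=b_TT+b_NN$. Hence $\|b\|=\beta$, and the task has reserve $\delta$.

Take $w(0)=0$ and $x(0)=f(0)+\varepsilon N(0)$, so that the robot starts inside the turn. Consider any admissible motion from this point satisfying (3) and (4).

*2) Frenet coordinates:* For fixed $t$, let $F(s)=(x(t)-f(s))^\top T(s)$ on $|s-w(t)|\le1$. On this interval $\|x-f(s)\|\le C+V(s)+1$, so for large $\mu$,

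$$F'(s)=-V\big(1-\kappa N^\top(x-f(s))\big)\le-V/2\le-m/4<-C.$$

Since $|F(w(t))|\le Ce^{-t}$, the function $F$ has a unique zero $\tau(t)$, and $|\tau-w|<e^{-t}$. This zero minimizes $\|x-f(s)\|$ on the interval. By the implicit function theorem and the continuity of $w$, the function $\tau$ is $C^1$. Moreover, $\tau(0)=0$ and $\tau\ge-1$.

From now on, path quantities are evaluated at $\tau(t)$ unless stated otherwise. Write $x=f(\tau)+zN+x^\perp$, where $x^\perp$ is orthogonal to the plane of the path. Then $z(0)=\varepsilon$, and $|z|,\|x^\perp\|\le C\varepsilon e^{-t}$. With $\sigma=(1-\kappa z)\dot\tau$, differentiation gives

$$\dot x=\sigma VT+\dot zN+\dot x^\perp,\tag{7}$$

$$\ddot z=N^\top\ddot x-\frac{b_N\sigma^2}{1-\kappa z}\le1\quad\text{almost everywhere.}\tag{8}$$

For $t\ge1$ and $0<j\le1$, (8) implies $z(t\pm j)\le z(t)\pm j\dot z(t)+j^2/2$. Therefore $|\dot z(t)|\le2Ce^{1-t}/j+j/2$, as in Landau's inequality. The same argument applies to the component of $x^\perp$ along any fixed unit vector. Taking $j=e^{-t/2}$ yields

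$$|\dot z(t)|,\ \|\dot x^\perp(t)\|\le6Ce^{-t/2},\qquad t\ge1.\tag{9}$$

*3) The robot must slow down:* By (3) and the choice of $h$,

$$z(0)-2z(h)+z(2h)>\varepsilon/2=\gamma h^2.\tag{10}$$

The left side is $h^2$ times a weighted mean of $\ddot z$ over $[0,2h]$. Hence (8) holds with $\ddot z\ge\gamma$ at some $t_1\in[0,2h]$, and so $\sigma(t_1)^2\le1-\gamma+o(1)$.

We extend this bound to $[0,t_0]$. Let $pm$ be the maximum of $\|\dot x\|$ on $[0,t_0+1]$. On that interval, $|\sigma|\le2p$, $|\dot\tau|\le4p$, and $|\ddot z|\le1+8p^2$. Apply Taylor's formula to $z$ with step $1/(1+p)$ and to $x^\perp$ with step $1$. Together with $|V'|\le1$, this gives on $[0,t_0]$

$$|\dot z|\le(2C+4)(1+p),\qquad \|\dot x^\perp\|\le2C+1,\qquad |V-m|\le4pt_0.$$

By (7) and the acceleration limit,

$$pm\le\|\dot x(t_1)\|+t_0+1\le|\sigma(t_1)|(m+4pt_0)+(4C+5)(1+p)+t_0+1.$$

Dividing by $m\ge\mu$ gives $p\le\sqrt{1-\gamma}+o(1)$, and hence $V=m(1+o(1))$ on $[0,t_0]$. For large $\mu$, we conclude that

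$$\|\dot x(0)\|\le m,\qquad |\sigma|,|\dot\tau|\le1-\gamma/2\quad\text{on }[0,t_0].\tag{11}$$

*4) The deficit decays slowly:* By (6) and (11), $\tau(t_0)\le t_0\le H$. Let $[t_0,t^*]$ be the largest subinterval of $[t_0,H]$ starting at $t_0$ on which $\tau\le H+1$. There $\eta=1$, so $u^\top b=q$. Differentiating this identity and $\|b\|^2=\beta^2$ along the path gives

$$T^\top b'=-\frac{\beta^2}{V},\qquad N^\top b'=\frac{\beta^2b_T^2}{q\,b_N}.$$

Define $y=b^\top\dot x/q=\sigma+b_N\dot z/q$. Since $q\dot y=b^\top\ddot x+\dot\tau\,\dot x^\top b'$ and $b^\top\ddot x\le\beta$, we obtain

$$q\dot y\le\beta-\frac{\beta^2}{1-\kappa z}\Big(y-\frac{b_N\dot z}{q}\Big)\Big(y-\frac{\beta^2\dot z}{q\,b_N}\Big).\tag{12}$$

By (11), $\|\dot x\|\le m+t$, so $\sigma$, $\dot\tau$, and $y$ are $O(t)$. By (3) and (9), $z$ and $\dot z^2$ are $O(e^{-t})$. Thus (12) becomes

$$q\dot y\le\beta-\beta^2y^2+\frac{g\,y\,\dot z}{q}+O(t^2e^{-t}),\qquad g=\beta^2\Big(b_N+\frac{\beta^2}{b_N}\Big).$$

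Both $g$ and $g'$ are bounded by absolute constants, because $b_N\ge1/2$ and $b_T'=-b_T^2/V$. The substitution $\tilde y=y\,e^{-gz/q^2}$ therefore removes the term containing $\dot z$:

$$q\dot{\tilde y}\le\beta-\beta^2\tilde y^2+O(t^2e^{-t}).$$

Put $\rho=1+\delta/(2\beta)-\tilde y$ and $\omega=2\beta^2/q\le1/2$. Since $\tilde y^2\ge2\tilde y-1$, we have $\dot\rho\ge-\omega\rho-O(t^2e^{-t})$.

Both $\sigma$ and $\dot\tau$ differ from $\tilde y$ by $O(e^{-t/2})$. In particular, (11) gives $\rho(t_0)\ge\gamma/2-O(e^{-t_0/2})$. Integrate the inequality for $\rho$, and use $e^{-t/2}\le e^{-t_0/2}e^{-\omega(t-t_0)}$. This yields

$$\min\{1-\sigma,\,1-\dot\tau\}\ge\Big(\frac\gamma2-O(e^{-t_0/2})\Big)e^{-\omega(t-t_0)}-\delta.$$

We now fix $t_0$ so that the bracket is at least $\gamma/3$. By (6), for large $\mu$,

$$\min\{1-\sigma,\,1-\dot\tau\}\ge\frac\gamma4\,e^{-2H/q}\quad\text{on }[t_0,t^*].\tag{13}$$

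Hence $\tau(t)\le t\le H$ on this interval, which implies $t^*=H$.

*5) The speed error:* We claim that

$$A\ge\frac\gamma8\sqrt{H/q}\;e^{H(1-2/q)}.\tag{14}$$

If $A>e^{H(1-1/q)}$, this follows from $e^{H/q}\ge\sqrt{H/q}$. Otherwise, (4) bounds the speed error by $1$ on $J=[H-H/q,H]$. Then (7), (9), and $V\ge m/2$ give $|\dot\tau|\ge1/2$ on $J$.

If $\dot\tau$ were negative on $J$, then $\tau$ would fall by at least $H/(2q)>2$. This is impossible, because $w$ is nondecreasing and $|\tau-w|\le1$. Therefore $\sigma(H)>0$ and $\tau(H)\ge H/(2q)-1$, so $V^2=m^2+2q\tau\ge H$ at time $H$. At that time, (7), (9), and (13) give

$$v_d(w)-\|\dot x\|\ge(1-\sigma)V-13Ce^{-H/2}\ge\frac\gamma8\sqrt H\,e^{-2H/q}$$

for large $\mu$. Comparing with (4) proves (14).

Finally, $\sqrt{H/q}\ge\lambda/(2q)$ and $H(1-2/q)\ge\Psi-\mu^2q/2-2$. Hence (14) gives $A\ge\lambda e^{\Psi-cq}$ for a constant $c$ depending only on $C$ and $\varepsilon$. □

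*Remark 2.* On this task, (3) implies $k\|\phi\|<v_d$. The virtual coordinate in (2) then increases automatically. Thus Theorem 1 applies both to (2) and to the saturated controller built on it in [4, Theorem 2]. In particular, for large $\lambda$ and small $\delta$, the integral curve of (2) from the point above must violate the acceleration limit. ◁

## IV. Design of a Singularity-Free Guiding Vector Field Attaining the Bound

We next construct a vector field that matches Theorem 1 without preview. As in online time scaling [6], we slow the propagation by a factor $\sigma\in[0,1]$. As in maneuvering designs [12], [13], the physical propagation follows the actual rate of the path parameter, so that $\sigma$ does not affect the path error. The new ingredient is the choice of $\sigma$, which uses the two quantities

$$X(\sigma)=\int_0^\sigma\frac{ds}{1-\beta^2s^4}=\frac{\arctan(\sqrt\beta\,\sigma)+\operatorname{artanh}(\sqrt\beta\,\sigma)}{2\sqrt\beta},\qquad Y=\sigma\,v_d(w)^2.\tag{15}$$

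In these variables, the acceleration limit follows from a bound on the product $\dot X\dot Y$.

**Lemma 1.** *Consider a task with reserve $\delta$. Let $\sigma(t)\in[0,1]$ be locally Lipschitz, and let $\dot w=\sigma\nu(w)$. Then, almost everywhere,*

$$\Big\|\frac{d}{dt}(\sigma u)\Big\|^2=\sigma^4\|b\|^2+\dot\sigma\dot Y.\tag{16}$$

*Consequently, almost everywhere on the set where $\sigma<1$,*

$$\Big\|\frac{d}{dt}(\sigma u)\Big\|^2\le\bar a^2-(1-\beta^2\sigma^4)(\bar a^2-\dot X\dot Y),\tag{17}$$

*with equality if $\|b\|=\beta\bar a$.*

*Proof:* By (1), $\frac{d}{dt}(\sigma u)=\dot\sigma u+\sigma^2b$ and $\dot Y=\dot\sigma v_d^2+2\sigma^2u^\top b$. Expanding the square gives (16). Substituting $\dot\sigma=(1-\beta^2\sigma^4)\dot X$ gives (17). □

In the units $k=\bar a=1$, define

$$D(Y)=2e^{Y/(4q)}-1,\qquad R(\sigma,v)=\frac{e^{-qX(\sigma)}}{4D(\sigma v^2)}.$$

Let $\sigma(\xi)=0$ if $\|\phi\|\ge1/4$, and $\sigma(\xi)=1$ if $\|\phi\|\le R(1,v_d(w))$. Otherwise, let $\sigma(\xi)$ solve the scalar equation

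$$R(\sigma,v_d(w))=\|\phi\|.\tag{18}$$

With $\operatorname{Sat}(\phi)=\phi/\max\{1,\|\phi\|\}$, we propose the vector field

$$\chi(\xi)=\sigma(\xi)\,\nu(w)\begin{bmatrix}f'(w)\\1\end{bmatrix}-\begin{bmatrix}\operatorname{Sat}(\phi)\\0\end{bmatrix}.\tag{19}$$

**Lemma 2.** *For every task, the vector field $\chi$ is well-defined, bounded, locally Lipschitz, and nowhere zero on $\mathbb R^{n+1}$.*

*Proof:* The function $e^{-qX(\sigma)}$ is smooth on $[0,1]$ and has a negative derivative. This is clear for $\delta>0$. For $\delta=0$, we have $q=4$, and the function equals $\frac{1-\sigma}{1+\sigma}e^{-2\arctan\sigma}$.

Thus $R$ is smooth, $\partial R/\partial\sigma<0$, and $R(0,v)=1/4$. By the implicit function theorem, $\sigma$ is a locally Lipschitz function of $\|\phi\|$ and $v_d(w)$. Hence $\chi$ is locally Lipschitz, and it is bounded by Definition 1. If $\chi(\xi)=0$, then $\sigma=0$ and $\phi=0$. This is impossible, since $\phi=0$ gives $\sigma=1$. □

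**Theorem 2 (Upper bound).** *Let $k>0$ and $\delta\in[0,1)$, and consider any task with reserve $\delta$. Every integral curve of (19) is an admissible motion and converges to the desired path. Once $\|\phi\|\le\bar a/k^2$, it satisfies $\dot\phi=-k\phi$. Moreover, at all times,*

$$\|\dot x-u(w)\|\le\big(1+8\lambda e^{\Psi+q}\big)\,k\|\phi\|.\tag{20}$$

*Proof:* By Lemma 2, solutions exist for all $t\ge0$, and $\dot x$ is locally Lipschitz in time. Clearly $\dot w\ge0$ and $\dot\phi=-\operatorname{Sat}(\phi)$. Hence $\|\phi\|$ falls at unit rate until it reaches $1$, and then decays exponentially. We will use

$$e^{-4X(\sigma)}\le1-\beta^2\sigma^4\le e^{4-4X(\sigma)}.\tag{21}$$

This holds because $4X+\ln(1-\beta^2\sigma^4)$ vanishes at $0$ and has the derivative $4(1-\beta^2\sigma^3)/(1-\beta^2\sigma^4)\in[0,4]$.

*1) Bounded acceleration:* We have $\ddot x=\frac{d}{dt}(\sigma u)+\ddot\phi$, where $\ddot\phi=\phi$ for $\|\phi\|<1$ and $\ddot\phi=0$ for $\|\phi\|>1$.

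Almost everywhere on the set where $\sigma\in\{0,1\}$, we have $\dot\sigma=0$. If $\sigma=0$, then $\|\ddot x\|=\|\ddot\phi\|\le1$. If $\sigma=1$, then (21) gives $\|\phi\|\le(1-\beta^2)/4\le1-\beta$, so $\|\ddot x\|\le\beta+\|\phi\|\le1$.

If $0<\sigma<1$, logarithmic differentiation of (18) gives

$$q\dot X+\frac{D+1}{4qD}\,\dot Y=1.$$

Two real numbers with sum $1$ have product at most $1/4$. Hence $\dot X\dot Y\le D/(D+1)$. Using (17), (21), $q\ge4$, and $D\ge1$, we obtain

$$\Big\|\frac{d}{dt}(\sigma u)\Big\|^2\le1-\frac{1-\beta^2\sigma^4}{D+1}\le1-\frac{e^{-qX}}{2D}=1-2\|\phi\|\le(1-\|\phi\|)^2.$$

Therefore $\|\ddot x\|\le1$ in this case as well.

*2) Bounded speed error:* By (19), $\|\dot x-u\|\le\lambda(1-\sigma)+\|\phi\|$. We may assume $\sigma<1$. Then

$$\|\phi\|\ge R(\sigma,v_d)\ge\tfrac18\,e^{-qX-\lambda^2/(4q)}.$$

Since $1-\beta^2\sigma^4\ge\max\{1-\sigma,\delta\}$, (21) gives

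$$(1-\sigma)e^{qX}\le e^q(1-\beta^2\sigma^4)^{1-q/4}\le e^q\,e^{\lambda^2/(4q)-\lambda^2/q^2}.$$

The last inequality is an equality for $q=4$, and follows from $\delta=e^{-\lambda^2/q^2}$ for $q>4$. Combining the two displays yields $1-\sigma\le8e^{\Psi+q}\|\phi\|$, which proves (20). □

Since $\|u\|=v_d$, Theorem 2 gives (3) and (4) with $C=1$ and $A=1+8\lambda e^{\Psi+q}$ whenever $\|\phi(0)\|\le\bar a/k^2$. We can now answer the question of Section II.

**Corollary 1 (Sharp trade-off).** *Fix $C\ge1$ and $\varepsilon\in(0,1]$, and let $\lambda\ge c$ and $\delta\le1/c$ as in Theorem 1. The following hold with constants depending only on $C$ and $\varepsilon$.*

*1) If $0\le\delta\le e^{-\lambda^2/16}$, then*
$$A^*=\Theta\big(\lambda\,e^{\lambda^2/16}\big).$$

*2) If $\delta>e^{-\lambda^2/16}$ and $\ell=\ln(1/\delta)$, then*
$$\ln\frac{A^*}{\lambda}=\frac\lambda2\sqrt\ell-\ell+O\Big(\frac{\lambda}{\sqrt\ell}\Big).$$

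*Proof:* Theorems 1 and 2 give $\ln(A^*/\lambda)=\Psi+O(q)$. Substitute $q=4$ in the first case and $q=\lambda/\sqrt\ell$ in the second. □

*Remark 3.* For zero reserve, the largest rate compatible with a peaking constant $A$ is therefore $(4+o(1))(\bar a/v_+)\sqrt{\ln A}$ as $A\to\infty$. The field (19) reads the path and the PPS only at the current value of $w$. Its physical trajectories are unchanged by orientation-preserving reparameterizations of the task, since the arc length evolves at the rate $\sigma v_d$. It shares both properties with (2), but it is only locally Lipschitz, whereas (2) is $C^1$. ◁

## V. Start-Up Law for Second-Order Kinematic Models

Consider the model $\ddot x=a$ with $\|a\|\le\bar a$. By Theorem 2, this robot can follow any integral curve of (19) exactly, provided that its initial velocity agrees with the field. We do not treat general initial velocity errors. However, Lemma 1 gives an exact answer for a robot that starts from rest and stays on the path.

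Let $S(\sigma)=\sqrt{\sigma X(\sigma)}$. The function $X(\sigma)/\sigma$ is smooth, nondecreasing, and at least $1$ on $[0,1)$, so $S'\ge1$. Hence $S^{-1}$ is Lipschitz on $[0,\infty)$, where we extend it by $1$ beyond $S(1)$ if $\delta>0$. We use the law

$$x=f(w),\qquad \dot w=\sigma\nu(w),\qquad \sigma=S^{-1}\Big(\frac{\bar a\,t}{v_d(w)}\Big).\tag{22}$$

**Theorem 3 (Exact start-up time).** *Let $\delta\in[0,1)$ and $r\in(0,1]$, with $r<1$ if $\delta=0$. Define*

$$t_r=\frac{v_+}{\bar a}\sqrt{\frac{r\big(\arctan(\sqrt\beta\,r)+\operatorname{artanh}(\sqrt\beta\,r)\big)}{2\sqrt\beta}}.$$

*1) For every task with reserve $\delta$ and every $w(0)$, the motion (22) is admissible, starts from rest, and satisfies $r\,v_d(w)\le\|\dot x\|\le v_d(w)$ for all $t\ge t_r$.*

*2) For every $t'\in[0,t_r)$, there is a planar task with reserve $\delta$ on which every admissible motion with $\phi\equiv0$, starting from rest at $w=0$, satisfies $\|\dot x\|<r\,v_d(w)$ throughout $[0,t']$.*

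*Proof:* *1) Achievability:* The equation for $w$ in (22) has a bounded, locally Lipschitz right side. Its solution therefore exists for all $t\ge0$, and $\dot x=\sigma u$ with $\sigma(0)=0$. Where $0<\sigma<1$, we have $XY=\bar a^2t^2$, and hence

$$4XY\dot X\dot Y\le(\dot XY+X\dot Y)^2=4\bar a^2XY.$$

Thus $\dot X\dot Y\le\bar a^2$, and (17) gives $\|\ddot x\|\le\bar a$. Where $\sigma=1$, we have $\ddot x=b$ almost everywhere. Finally, $t\ge t_r=v_+S(r)/\bar a$ implies $\sigma\ge r$.

*2) Optimality:* Normalize $\bar a=1$, and choose $v_0>0$ with $v_0^2X(r)/r<v_+^2$. For $\sigma\in[0,r]$, define

$$\hat t=v_0X(\sigma),\qquad v_d=v_0\sqrt{X(\sigma)/\sigma},\qquad \frac{dw}{d\sigma}=v_0\,\sigma\,v_d\,X'(\sigma),\quad w|_{\sigma=0}=0.$$

Both $v_d$ and $w$ are smooth functions of $\sigma^2$, and $dw/d(\sigma^2)>0$. Hence $v_d$ is a smooth function of $w$ on an interval $[0,w_r]$. Since $\sigma\le X\le\sigma X'$,

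$$b_T:=v_d\frac{dv_d}{dw}=\frac{v_0}{v_d}\cdot\frac{\sigma-(1-\beta^2\sigma^4)X}{2\sigma^3}\in\Big[0,\frac{\beta^2\sigma^2}{2}\Big].$$

Set $v_d=v_0$ for $w<0$. For $w>w_r$, let $b_T$ fall continuously to zero before $v_d$ reaches $v_+$, and keep $v_d$ constant afterwards. Let $f$ be a unit-speed planar curve with curvature $\kappa=\sqrt{\beta^2-b_T^2}/v_d^2$. This defines a task with $\|b\|\equiv\beta$.

The motion that passes $w\in[0,w_r]$ at time $\hat t$ has the increasing speed $\hat v=\sigma v_d$. Along it, $\dot X=1/v_0$ and $Y=v_0^2X$, so $\dot X\dot Y=1$. By Lemma 1, its acceleration has norm exactly $1$. Therefore

$$\frac12\frac{d(\hat v^2)}{dw}=\sqrt{1-\kappa^2\hat v^4}.$$

We now use the classical comparison with the maximum-acceleration curve [5]. Any admissible motion on the path has a speed $v=\dot w\ge0$ satisfying $\dot v\le\sqrt{1-\kappa^2v^4}$. Hence $v^2-\hat v(w)^2$ cannot increase while it is positive. It vanishes initially, so $v\le\hat v(w)$ while $w\le w_r$.

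It follows that $v<r\,v_d$ while $w<w_r$. It also follows that $\frac{d}{dt}\hat t(w(t))=v/\hat v\le1$ for $0<w<w_r$, so $w_r$ is not reached before the time $v_0X(r)$. This time tends to $t_r$ as $v_0\uparrow v_+\sqrt{r/X(r)}$. □

*Remark 4.* The law (22) does not depend on $r$, so it is worst-case optimal for all $r$ simultaneously. With zero reserve, $99\%$ of the PPS is reached within about $1.30\,v_+/\bar a$ on every task. With reserves of $10\%$ and $1\%$, the PPS itself is reached within about $1.17\,v_+/\bar a$ and $1.38\,v_+/\bar a$, respectively. For zero reserve, inverting the formula for $t_r$ gives the best guaranteed relative deficit,

$$1-r\sim2e^{\pi/2}\exp\big(-4\bar a^2t^2/v_+^2\big),\qquad t\to\infty.$$

The maximum of $kt-4\bar a^2t^2/v_+^2$ over $t$ is $\lambda^2/16$, which is the exponent in Corollary 1. ◁

## VI. Conclusion

We determined how far the guarantees of the SF-GVF with PPS extend to forward motions with bounded acceleration. For initial errors of order $\bar a/k^2$ and large $\lambda$, path convergence at rate $k$ forces a worst-case peaking constant of order $\lambda e^{\lambda^2/16}$ in the speed error. A small fixed reserve still leaves exponential growth in $\lambda$. A singularity-free vector field attains these bounds without preview, and the identity behind its design gives the exact worst-case start-up time on the path. The constants in the lower bound have not been optimized. Motions that may reverse along the path, and initial errors much smaller than $\bar a/k^2$, are left for future work.
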